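# A Direct Comparison of Dempster/Shafer and Bayesian Updating

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kyburg showed that the probability intervals obtained by Dempster's rule from evidence with a separable support function are included in those obtained by convex Bayesian conditionalization. Throughout, the frame is finite and the Dempster combination is assumed to be defined. (1) We prove the inclusion by choosing one point from each focal set, without first reducing uncertain evidence to certain evidence. The evidence may be any finite family of belief functions, provided the Bayesian may use a different member of the initial convex set for each possible message. Kyburg's own formulation follows. (2) The same choice proves the inclusion for Jeffrey's rule, in Field's form, when the evidence is a simple support function. This extends to separable evidence if the Bayesian state is represented by its intervals after each step. (3) Without that last proviso, the Jeffrey version fails on a frame of three points.

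---

**1.** A belief function can be updated in two ways. We may combine it with new evidence by Dempster's rule (Dempster 1967, Shafer 1976), or we may treat it as a convex set of classical probability functions and conditionalize these. The choice is still debated (Gong and Meng 2021). The basic formal comparison is Theorem 4 of Kyburg (1984).¹ It says that for any initial belief function, and any evidence given by a separable support function, the Dempster/Shafer intervals are included in the Bayesian intervals. The inclusion may be proper.

Kyburg's proof has several stages. He represents belief functions by convex sets. He shows by two lemmas that uncertain evidence can be replaced by certain evidence in a larger frame, once for each method of updating. He then settles the case of certain evidence by computing with a table of fifteen masses. We shall replace these stages by a comparison of two fractions that have the same numerator.

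**2.** For certain evidence $B$ the inclusion goes back to Dempster (1967), and short proofs are known. Dempster's conditional plausibility is a ratio of suprema, while the Bayesian upper bound is the supremum of the ratio (see Gong and Meng 2021). Gilboa and Schmeidler (1993) identify Dempster conditioning with maximum likelihood updating, and Kajii and Ui (2004) give a simple proof of this for belief functions. Closest to our argument is the explanation of Fagin and Halpern (1990): Dempster conditioning describes a process that picks a point of $B$ whenever it can.² We borrow that idea, and claim no improvement for certain evidence.

These arguments shorten Kyburg's last stage, but they leave his reduction of uncertain evidence in place. Our contribution is to dispense with the reduction by making the choice of a point directly against the uncertain evidence. We also need no formula for the Bayesian bounds, and only the trivial half of the representation by convex sets. I have not seen the theorem proved in this way. For a single simple support function, the inequality can also be derived from the robust Bayesian bounds of Wasserman (1990).

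**3.** Let $\Theta$ be a finite frame, and let "$\subset$" allow equality. Following Dempster, we regard a mass function as the distribution of a random non-empty set $F\subset\Theta$. Thus

$$Bel(A)=\Pr(F\subset A),\qquad Pl(A)=\Pr(F\cap A\neq\emptyset)=1-Bel(\bar A).$$

The *convex set* $S(Bel)$ consists of the probability functions $P$ with $P(D)\ge Bel(D)$ for every $D\subset\Theta$. Taking complements, these also satisfy $P(D)\le Pl(D)$.

**Lemma** (Dempster): If a random point $X$ always lies in $F$, its distribution belongs to $S(Bel)$.

*Proof:* $F\subset D$ implies $X\in D$. ∎

Let $F$ represent the initial state. Let the items of evidence be represented by random sets $G_1,\dots,G_n$, independent of each other and of $F$. A *simple support function* with focus $C$ and weight $s$ corresponds to a set that equals $C$ with probability $s$ and equals $\Theta$ otherwise. Evidence is *separable* if it is a combination of such items.

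Call $G=G_1\cap\dots\cap G_n$ the *message*; it may be empty. Dempster's rule, applied all at once or item by item, yields the distribution of $F\cap G$ given that this set is non-empty. It is defined when $\Pr(F\cap G\ne\emptyset)>0$, as we always assume. The updated functions are

$$Pl'(A)=\frac{\Pr(F\cap G\cap A\neq\emptyset)}{\Pr(F\cap G\neq\emptyset)},\qquad Bel'(A)=1-Pl'(\bar A).\tag{1}$$

**4.** Kyburg states his theorem in words, so we must say what Bayesian updating on such evidence is. There are three versions, and one proof will serve for all of them.

*(a) Conditionalizing on the truth of the message.* Let $X$ be the true point of $\Theta$. Call a joint distribution of $X$ and $G$ *compatible* if $G$ has its given distribution and, conditional on each possible value of $G$, the distribution of $X$ belongs to $S(Bel)$.³ The marginal distributions of $X$ so obtained are exactly the members of $S(Bel)$, so the initial state is unchanged. We then conditionalize on the event $E$ that $X\in G$.

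*(b) Jeffrey's rule.* Suppose the evidence is one simple support function, and admit only those compatible distributions in which $X$ is independent of $G$. If $X$ has distribution $P$, its distribution given $E$ is

$$P'(A)=\frac{s\,P(A\cap C)+(1-s)\,P(A)}{s\,P(C)+1-s}.\tag{2}$$

For $s<1$ this multiplies the odds on $C$ by $1/(1-s)$, and preserves probabilities conditional on $C$ and on $\bar C$. It is the rule of Jeffrey (1965) in the form given by Field (1978). For $s=1$ it is ordinary conditionalization on $C$.

*(c) Kyburg's enlarged frame.* This is the version that his proof uses. The frame is $\Theta\times\{0,1\}^n$, and the initial belief function on it is that of the random set

$$\Phi=\{(x,t):\ x\in F,\text{ and } x\in G_i \text{ whenever } t_i=1\}.$$

The members of its convex set are conditionalized on the event that every $t_i$ is 1. For one simple support function the foci are $F\times\{0,1\}$ and $(F\times\{0\})\cup((F\cap C)\times\{1\})$, exactly as in his Lemma 1. For several items the construction is repeated. We use only this definition, and none of the assertions of his lemma.

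In each version, the *Bayesian interval* for $A$ runs from the infimum to the supremum of the resulting probabilities of $A$. Distributions that give probability 0 to the conditioning event are left out.

**5.** We can now prove the inclusion.

**Theorem:** Let $Bel$ be any belief function on a finite frame, and let the evidence be any finite family of belief functions whose Dempster combination with $Bel$ is defined. Then for every $A\subset\Theta$,

$$\inf \Pr(X\in A\mid E)\ \le\ Bel'(A)\ \le\ Pl'(A)\ \le\ \sup \Pr(X\in A\mid E),$$

where the bounds are taken over the compatible distributions with $\Pr(E)>0$. If the evidence is one simple support function, the same holds with $X$ required to be independent of $G$, that is, for Jeffrey's rule (2).

*Proof:* As a function of $F$ and $G$, choose a point $X$ in $F$, taking it in $F\cap G\cap A$ whenever that set is non-empty. Conditioning on $G$ does not change the distribution of $F$, so by the Lemma the distribution of $(X,G)$ is compatible. Now

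$$X\in G\cap A\iff F\cap G\cap A\ne\emptyset,\qquad\qquad X\in G\implies F\cap G\neq\emptyset .$$

If $Pl'(A)>0$, it follows that $\Pr(E)>0$ and

$$\Pr(X\in A\mid E)=\frac{\Pr(X\in G\cap A)}{\Pr(X\in G)}\ \ge\ \frac{\Pr(F\cap G\cap A\neq\emptyset)}{\Pr(F\cap G\neq\emptyset)}=Pl'(A).$$

If $Pl'(A)=0$, the choice made for $A=\Theta$ serves instead. This proves the last inequality. The first is the last applied to $\bar A$, and the middle one holds for every belief function.

For a simple support function, take $X$ in $F\cap C\cap A$ if possible, failing that in $F\cap A$, and failing that anywhere in $F$. This meets our requirement both when $G=C$ and when $G=\Theta$. It depends on $F$ alone, so $X$ is independent of $G$. ∎

When $G$ is a constant set $B$, the Theorem is Kyburg's Theorem 3 on certain evidence. His Theorem 4 is the separable case of the next statement.

**Corollary 1:** Under the hypotheses of the Theorem, $[Bel'(A),Pl'(A)]$ is included in the Bayesian interval of version (c).

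*Proof:* For the point $X$ chosen above, put $T_i=1$ if $X\in G_i$ and $T_i=0$ otherwise. Then $(X,T)\in\Phi$, so by the Lemma its distribution belongs to Kyburg's convex set. The event that every $T_i$ is 1 is $E$. Hence the conditional probabilities exhibited above are among his. ∎

Separable evidence can also be treated by Jeffrey's rule, one item at a time. Kyburg (1984, note 1) represents a state of belief by all the probability functions consistent with its intervals, and we do so after each step. Start with $S_0=S(Bel)$. Apply (2), for the $i$th item, to each member of $S_{i-1}$ for which it is defined, and let $I_i(A)$ be the resulting interval for $A$. Let $S_i$ consist of all $P$ such that $P(A)\in I_i(A)$ for every $A$.

**Corollary 2:** If the evidence consists of $n\ge 1$ simple support functions, and its combination with $Bel$ is defined, then $[Bel'(A),Pl'(A)]\subset I_n(A)$ for every $A$.

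*Proof:* Let $Bel_i$ be the result of Dempster's rule after $i$ items, so that $S(Bel_0)=S_0$. Suppose $S(Bel_{i-1})\subset S_{i-1}$. The Theorem, applied to $Bel_{i-1}$ and the $i$th item, gives $[Bel_i(A),Pl_i(A)]\subset I_i(A)$ for every $A$. Hence $S(Bel_i)\subset S_i$, and the induction continues. ∎

**6.** Two examples show how much has been proved. In both, $\Theta=\{a,b,c\}$, and the initial state gives mass $1/2$ to each of $\{a,b\}$ and $\{c\}$.

First let the evidence support $\{a\}$ with weight $1/2$. Then $F\cap G$ is equally likely to be $\{a\}$, $\{a,b\}$, $\{c\}$ or empty. In versions (a) and (b) the updated probability of $c$ is $1/(2+2p)$, where $p=\Pr(X=a\mid G=\{a\})$ ranges over $[0,1/2]$. The intervals for $c$ are as follows.

| Method | Interval |
|---|---|
| Dempster's rule | $[1/3,\ 1/3]$ |
| Versions (a) and (b) | $[1/3,\ 1/2]$ |
| Version (c) | $[0,\ 1]$ |

So the inclusion can be proper in every version. The last line holds because each focus of $\Phi$ contains a point with $t=0$. We may send the mass of one focus $F\times\{0,1\}$ to any point $(x,1)$ in it, and all the other mass to points with $t=0$. This gives $x$ conditional probability 1. The Theorem thus says considerably more here than Kyburg's formulation does.

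Now add a second item, supporting $\{b\}$ with weight $1/2$. The message is equally likely to be empty, $\{a\}$, $\{b\}$ or $\Theta$, and (1) gives $c$ the interval $[1/4,1/4]$. Suppose we simply apply (2) twice to each member of $S(Bel)$, without passing to intervals in between. This multiplies the probabilities of $a,b,c$ by $1/2,1/2,1/4$ and renormalizes. Every member then gives $c$ probability $1/3$, and the inclusion fails. Read in this way, Kyburg's Theorem 4 would be false.

No other rule that sends each probability function to a single updated function can do better. When the initial state is one probability function, the Theorem shows that Dempster's rule agrees with (2) at each step. A rule satisfying the inclusion for all initial states must therefore be the one we have just tried. For separable evidence, some latitude of the kind allowed in version (a) or in Corollary 2 is unavoidable.

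To summarize, on a finite frame and whenever Dempster's rule is defined: (1) its intervals lie within those obtained by conditionalizing the compatible distributions, and within Kyburg's; (2) for simple support functions they lie within those of Jeffrey's rule, provided we return to intervals after each item; and (3) this proviso cannot be dropped. The reason for the inclusion is that a Bayesian can always match the numerator of Dempster's rule without exceeding its denominator.

---

**Notes**

1. A later version appeared as Kyburg (1987). Theorem, lemma and note numbers refer to the 1984 report.

2. Fagin and Halpern trace their construction to an example of Smets and Kennes and to comments of de Campos, Lamata and Moral.

3. This is essentially the judgment that $G$ is epistemically irrelevant to $X$, in the sense of Walley (1991).
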